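# TIGHT RISK COMPARISON BETWEEN ONLINE AND OFFLINE KNOWLEDGE DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online knowledge distillation, a single model serves both as a node's personalized predictor and as a teacher for its peers. We ask what this double duty costs when all ensemble weights and trade-off factors are chosen optimally. The benchmark is offline distillation from frozen, locally trained teachers. We answer the question for expressive models on a finite input set under squared risk. When the noisy nodes have equal variances, a square-root law holds: if offline distillation divides the average risk by $k$, online distillation can divide it by $\sqrt{k}/2$. Both the exponent and the constant are optimal. With unequal dataset sizes, offline distillation can remove almost all of the risk while every online design removes almost none. For $N$ nodes, the worst-case ratio of online to offline risk is $\Theta(\sqrt N)$ on average, and $\Theta(N/\log N)$ if it must hold at every node. The upper bounds come from explicit trade-off factors. Finally, the standard bound based on pairwise discrepancies cannot detect these separations, since its online and offline optima are always within a factor of five.

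## 1 INTRODUCTION

Knowledge distillation trains a student to reproduce a teacher's predictions (Hinton et al., 2015). A network of nodes with private data can use it in two ways. In the *offline* protocol, every node first trains alone, and each then distills from its own weighted ensemble of the frozen results. In the *online* protocol, the ensembles consist of the students themselves, which keep learning from one another (Anil et al., 2018; Zhang et al., 2018).

The online protocol needs only one stage, but it gives each model two jobs. A node is a useful teacher when its model retains its own data. It is an accurate predictor when its model suppresses the noise in those data. This paper determines how far the choice of ensemble weights can reconcile the two.

**Overview of online distillation.** We follow the formulation of Anonymous (2026). Node $i\in\{1,\dots,N\}$ holds a labeled set $\hat{\mathcal D}_i$ and a model $h_i:\mathcal X\to\Delta_{\mathcal Y}$. All nodes share an unlabeled set $\hat{\mathcal D}^{\rm re}$. Given a row-stochastic matrix $W=(w_{ij})$ and trade-off factors $\rho_i$, the objective of node $i$ in round $t$ is

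$$
\frac{\rho_i}{|\hat{\mathcal D}_i|}\sum_{(x,c)\in\hat{\mathcal D}_i}\ell\big(h_i(x),e_c\big)+\frac{1-\rho_i}{|\hat{\mathcal D}^{\rm re}|}\sum_{x\in\hat{\mathcal D}^{\rm re}}d\Big(h_i(x),\sum_jw_{ij}h_j^t(x)\Big),\tag{1}
$$

where $e_c$ is the one-hot vector of class $c$. The offline protocol minimizes (1) once, with each $h_j^t$ replaced by the local empirical risk minimizer of node $j$.

**Existing generalization analysis.** Several bounds for distributed distillation describe ensembles of local risk minimizers, which are the offline teachers above (Lin et al., 2020; Cho et al., 2023). Anonymous (2026) points out that online training produces different models. That work bounds their risks through the matrix $(I-(1-\rho)W)^{-1}$ and selects $W$ by minimizing a surrogate of the bound. These upper bounds leave open whether the best online design is about as good as the best offline one.

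**Existing analysis of multi-task averaging.** In the setting we study, online equilibria are the multi-task averaging estimators of Feldman et al. (2014), with directed graphs allowed. Offline students are arbitrary convex combinations of sample means, as in Blanchard et al. (2024). The first class is known to lie inside the second. To our knowledge, the worst-case ratio of their optimal risks has not been studied. Appendix A discusses further work.

**Our contributions.**

- We convert any offline design into an online design on the same communication graph. The conversion gives a square-root guarantee that is independent of $N$. For arbitrary variances, it loses a factor $O(\sqrt N)$ on average, or $O(N/\log N)$ at all nodes simultaneously.
- We prove matching lower bounds that hold for every weight matrix and all trade-off factors. We also construct networks in which online collaboration is almost useless and offline collaboration is almost perfect.
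- We show that the two protocols are equivalent up to a factor of five under the usual discrepancy-plus-sampling bound. The separations therefore come from cancellation among the teachers' biases, which that bound ignores.

## 2 RISK ANALYSIS

We first give guarantees for online distillation and then show that they cannot be improved.

### 2.1 Upper Bounds

We use a setting without optimization or approximation error, so that any gap is caused by the protocol. The input set $\mathcal X$ is finite; it may, for example, index the cells of a frozen feature map. The inputs of each dataset are fixed. The labels of node $i$ at input $x$ are drawn from $p_i(x)\in\Delta_{\mathcal Y}$, and all labels are independent.

**Assumption 1.** *Each model can represent every map $\mathcal X\to\Delta_{\mathcal Y}$. The losses $\ell(h,q)$ and $d(h,q)$ both equal $\mathrm{KL}(q\|h)$, or both equal $\|h-q\|_2^2$.*

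**Assumption 2.** *All local datasets and the reference set have the same input frequencies $\nu(x)>0$.*

Dataset sizes may differ, and Section 3.2 relaxes Assumption 2. Let $y_i(x)$ be the empirical label distribution of node $i$ at $x$. Then $y_i$ is the local empirical risk minimizer, and (1) is minimized by $\rho_iy_i+(1-\rho_i)\sum_jw_{ij}h_j^t$. For $\rho\in(0,1]^N$, iterating this minimization is a contraction. Its limit is

$$
h=My,\qquad M=M(W,\rho):=\big(I-(I-\operatorname{diag}\rho)W\big)^{-1}\operatorname{diag}\rho.\tag{2}
$$

Let $\mathcal M$ be the closure of the set of these matrices, so that limits $\rho_i\to0$ are included. It is a compact set of row-stochastic matrices.

Requiring a common trade-off factor does not shrink $\mathcal M$. For $0<\rho_0<\min_i\rho_i$, take $\rho_0/\rho_i$ times the fixed-point equation of node $i$ and add $1-\rho_0/\rho_i$ times the identity $h_i=h_i$. The result is an equivalent equation with factor $\rho_0$ and an added self-weight.

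Offline distillation, with $\rho_i\in[0,1]$, can output $Py$ for any row-stochastic $P$. Write $\|f\|^2:=\sum_x\nu(x)\|f(x)\|_2^2$ and $s_j:=\mathbb E\|y_j-p_j\|^2$. The personalized excess Brier risk of node $i$ is

$$
R_i(P):=\mathbb E\|(Py)_i-p_i\|^2=\|(Pp)_i-p_i\|^2+\sum_jP_{ij}^2s_j.\tag{3}
$$

Let $r_i^*:=\min_PR_i(P)$. Rows can be optimized separately, so a single $P$ attains all of these minima. We compare

$$
R_{\rm loc}:=\frac1N\sum_is_i,\qquad R_{\rm on}:=\min_{M\in\mathcal M}\frac1N\sum_iR_i(M),\qquad R_{\rm off}:=\frac1N\sum_ir_i^*,
$$

which satisfy $R_{\rm off}\le R_{\rm on}\le R_{\rm loc}$. We assume $R_{\rm loc}>0$. Let $\kappa\ge1$ be the largest $s_i$ divided by the mean of the positive $s_i$.

**Theorem 1 (Square-root law).** *Let $P$ be row-stochastic and let $\beta>0$. Choose $W=P$ and odds $a_i:=\rho_i/(1-\rho_i)\in(0,\infty)$ with $a_i\ge\sqrt{R_i(P)}/\beta$. Then $R_i(M)\le\beta^2+a_i^2s_i$ for every $i$. Consequently,*

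$$
R_{\rm on}\le2\sqrt{\kappa\,R_{\rm loc}\,R_{\rm off}}.\tag{4}
$$

The next result places no restriction on the variances.

**Theorem 2 (Dependence on network size).** *Let $N\ge2$.*

*(a) $R_{\rm on}\le(\sqrt N+2N^{1/4}+2)\,R_{\rm off}$.*

*(b) Some $M\in\mathcal M$ satisfies $R_i(M)\le(4N/\ln N+2\sqrt N)\,r_i^*$ for all $i$.*

The proofs are in Appendix B.1. When all $s_i$ are positive, both parts of Theorem 2 use an optimal offline matrix as $W$, together with

$$
\frac{\rho_i}{1-\rho_i}=K\sqrt{r_i^*/s_i}.\tag{5}
$$

Part (a) takes $K^2=\sqrt N/2$, and part (b) takes $K^2=4N/\ln N$.

**Interpretation.** The entry $M_{ij}$ is the probability that a random walk from $i$ stops at $j$. At node $k$, the walk stops with probability $\rho_k$ and otherwise moves according to $W$. A node therefore retains at least $\rho^2s$ of its own variance. Lowering $\rho$ lengthens the walk to about $1/\rho$ steps, and each step can add the bias $b$ of one ensemble. The sum $\rho^2s+b^2/\rho^2$ has minimum $2b\sqrt s$, which is the form of (4). Theorem 1 shows that no network behaves worse than this picture suggests.

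### 2.2 Matching Lower Bounds

A different $W$ might seem able to avoid long walks, for instance by clustering nodes or by reserving some of them as pure teachers. In the worst case, no such choice helps.

**Theorem 3 (Tightness).** *The following networks exist with $|\mathcal X|=1$.*

*(a) For every $\varepsilon\in(0,1)$, there is a network with equal dataset sizes and $\kappa=1$ such that*

$$
R_{\rm off}\le\varepsilon R_{\rm loc}\qquad\text{and}\qquad R_{\rm on}\ge(2-9\varepsilon^{1/4})\sqrt\varepsilon\,R_{\rm loc}.
$$

*(b) As $N\to\infty$, there are $N$-node networks with equal dataset sizes and $R_{\rm on}/R_{\rm off}\ge(1-o(1))\sqrt{N/2}$.*

*(c) For all large $N$, there is an $N$-node network in which every $M\in\mathcal M$ leaves some node with $R_i(M)>\frac{N}{300\ln N}\,r_i^*$.*

Thus the constant $2$ in (4) is optimal. Theorem 2(a) is tight up to a factor $\sqrt2+o(1)$, and Theorem 2(b) is tight up to a constant. The factor $\kappa$ in (4) cannot be removed either. Without control of it, an offline gain implies no online gain at all.

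**Theorem 4 (Complete separation).** *For every $\varepsilon\in(0,1)$, there is a network with $|\mathcal X|=1$ such that*

$$
R_{\rm off}\le\varepsilon R_{\rm loc}\qquad\text{and}\qquad R_{\rm on}\ge(1-\varepsilon)R_{\rm loc}.
$$

The proofs are in Appendices B.2 and B.3.

**Interpretation.** All of these networks come from one label-skew construction. Each class except one has a *specialist* node that sees only that class. The other nodes, called *learners*, must mix in specialists to cancel the label skew of their peers. Each such correction dilutes the class that has no specialist. An offline student suffers this dilution once, whereas online students pass it on to one another.

In Theorem 4, the learners form levels of increasing dataset size, and each level depends on all the noisier ones. A level that learns from its teachers acquires a bias that is small relative to its own noise. The same bias is prohibitive for every later level, so at most one level can benefit.

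## 3 CONSEQUENCES FOR ENSEMBLE WEIGHT DESIGN

### 3.1 Comparing against Discrepancy-Based Bounds

Ensemble weights are often selected by balancing pairwise discrepancies against a sampling penalty (Ben-David et al., 2010; Konstantinov & Lampert, 2019). The surrogate of Anonymous (2026) is built from the same two ingredients. For a pseudometric $(A_{ij})$ on the nodes, the basic criterion of this type is

$$
C_i(P):=\sum_jP_{ij}A_{ij}+\Big(\sum_jP_{ij}^2s_j\Big)^{1/2}.
$$

It upper-bounds $\sqrt{R_i(P)}$ whenever $A_{ij}\ge\|p_i-p_j\|$ for all $i,j$.

**Theorem 5.** *Suppose all $s_j>0$. There are a matrix $W$ and a common trade-off factor such that $C_i(M(W,\rho))\le5\min_PC_i(P)$ for all $i$.*

The proof is in Appendix B.4. On a complete communication graph, online distillation therefore matches, up to a constant, every offline guarantee that this criterion can certify. It can fall far behind only when good ensembles combine dissimilar teachers whose biases cancel.

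### 3.2 Reference Mismatch, Finite Rounds, and Data-Dependent Weights

**Proposition 1.**

*(a) Replace Assumption 2 by local input frequencies $\nu_i$ with $\chi^{-1}\le\nu_i(x)/\nu(x)\le\chi$, where $\nu$ describes the reference set. Weight the risk of node $i$ by $\nu_i$. Let $R_{\rm off}$ still refer to the ensembles $Py$, and let $R_{\rm on}$ be the infimum over online equilibria. Then (4) holds with an extra factor $\chi^3$.*

*(b) With a larger input set, the lower bounds of Theorems 3 and 4 hold for every iterate of*

$$
h_i^{t+1}=(1-\gamma_i)h_i^t+\gamma_i\Big(\rho_iy_i+(1-\rho_i)\sum_jw_{ij}h_j^t\Big),\qquad\gamma_i\in(0,1],
$$

*started from uniform predictions.*

*(c) With a larger input set, the lower bounds for the equilibrium hold even if $W$ and $\rho$ are chosen after observing all labels.*

The proof is in Appendix B.5. Neither early stopping from a cold start nor data-driven selection of fixed weights closes the gap. A schedule that changes the weights can close it, because the offline protocol is itself a two-round schedule.

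## 4 CONCLUSION

We determined the worst-case statistical cost of using the same models as students and teachers. With equal noise levels, online distillation retains the square root of the offline gain. With unequal levels, it may retain essentially none. The worst-case risk ratio is $\Theta(\sqrt N)$ on average and $\Theta(N/\log N)$ per node.

The upper bounds rely on the linear equilibrium (2), and we do not claim them for general neural networks. The lower bounds use many classes and large datasets. They rule out better general guarantees for fixed, input-independent weights, but do not predict the gap on a particular benchmark. The corresponding ratios for a fixed number of classes remain open.

## A RELATED WORKS

### A.1 Analysis for Online Distillation

Park et al. (2024) obtain statistical rates for kernel models with a common target and prescribed weights. Fang et al. (2026) bound stationarity and disagreement for gossip distillation. Harutyunyan et al. (2023) explain why following a teacher's training checkpoints can be easier than fitting its final predictions. Such benefits are compatible with our results. Assumption 1 removes them in order to isolate the cost of mutual dependence.

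### A.2 Graph-Based Averaging

Equation (2) is the equilibrium of the opinion model of Friedkin & Johnsen (1990). It also describes model propagation (Vanhaesebrouck et al., 2017). Feldman et al. (2014) prove that multi-task averaging yields convex combinations of sample means, and they find its optimal weights for two tasks. Their general form $(I+DL)^{-1}$, with $D$ nonnegative diagonal and $L$ a graph Laplacian, belongs to $\mathcal M$. Theorems 3 and 4 therefore also apply to Laplacian regularization with the best possible graph. Minimax analyses of Laplacian smoothing instead fix a grid or a neighborhood graph (Sadhanala et al., 2016; Green et al., 2021).

Two of our arguments draw on classical ideas. The construction in Appendix B.2 is inspired by the description of stopping distributions through domination of Green potentials (Rost, 1971), although we do not use that theorem. Theorem 5 adapts filtering and greedy clustering from facility location (Lin & Vitter, 1992; Shmoys et al., 1997).

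## B MATHEMATICAL DETAILS

Inequalities between vectors or matrices are entrywise.

### B.1 Lemma and Proofs for the Upper Bounds

Fix a row-stochastic $P$ and $a\in(0,\infty)^N$. Set

$$
\xi_k:=\sqrt{R_k(P)},\qquad D_a:=\operatorname{diag}a,\qquad U:=(I+D_a-P)^{-1}.
$$

The expansion

$$
U=\sum_{t\ge0}\big((I+D_a)^{-1}P\big)^t(I+D_a)^{-1}
$$

shows that $U$ is nonnegative and nonincreasing in $a$. Since $(I+D_a-P)\mathbf 1=a$, we have $Ua=\mathbf 1$. For $W=P$ and $\rho_k=a_k/(1+a_k)$, the matrix in (2) is $M=UD_a$.

**Lemma 1.** *Fix $i$ and let $u_k:=\max\{U_{ik}-\delta_{ik},0\}$. Then*

$$
R_i(M)\le a_i^2s_i+(U\xi)_i^2-\sum_ks_ku_k^2.\tag{6}
$$

*Proof.* Consider the random vector $X:=\sum_kU_{ik}\big((Py)_k-p_k\big)$. Minkowski's inequality gives $\mathbb E\|X\|^2\le(U\xi)_i^2$.

We have $UP=U+M-I$. Hence $\mathbb EX=(Mp)_i-p_i$, which is the online bias. The coefficient of $y_k$ in $X$ is $(1+a_k)U_{ik}-\delta_{ik}$. By independence and (3),

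$$
R_i(M)=\mathbb E\|X\|^2+\sum_ks_k\Big[a_k^2U_{ik}^2-\big((1+a_k)U_{ik}-\delta_{ik}\big)^2\Big].
$$

For $k\ne i$, the bracket equals $-(1+2a_k)U_{ik}^2\le-u_k^2$. For $k=i$, it equals

$$
\frac{a_i^2}{1+2a_i}-(1+2a_i)\Big(U_{ii}-\frac{1+a_i}{1+2a_i}\Big)^2\le a_i^2-u_i^2,
$$

where we used $(1+a_i)/(1+2a_i)\le1$. ∎

The lemma holds for arbitrary independent square-integrable vectors $y_k$.

#### B.1.1 Proof of Theorem 1

Since $\xi\le\beta a$, we have $U\xi\le\beta\mathbf 1$. The first claim follows from (6).

Now let $P$ be optimal, and let $N_+$ be the number of nodes with $s_i>0$. Take $a_i=\xi_i/\beta+\delta$ at these nodes and $a_i=\xi_i/\beta+1/\delta$ at the others. As $\delta\downarrow0$, each node with $s_i=0$ has $M_{ii}\ge\rho_i\to1$, so its risk tends to zero. Therefore

$$
NR_{\rm on}\le N_+\beta^2+\frac{(\max_is_i)\,NR_{\rm off}}{\beta^2}.
$$

Optimizing over $\beta$ and using $N_+\max_is_i=\kappa NR_{\rm loc}$ gives (4). ∎

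#### B.1.2 Proof of Theorem 2

We may assume that all $s_k>0$. Indeed, adding independent centered noise of variance $\delta$ to each $y_k$ raises every risk by between $0$ and $\delta$. We can then let $\delta\downarrow0$ and use compactness of $\mathcal M$.

Let $P$ be optimal and put $\sigma_k:=\sqrt{s_k}$. Following (5), set $a_k=K\xi_k/\sigma_k>0$, so that $a_i^2s_i=K^2\xi_i^2$.

*Part (a).* Fix $i$ and define

$$
Z:=\sum_ku_k\xi_k,\qquad Y:=\Big(\sum_ks_ku_k^2\Big)^{1/2},\qquad B:=\frac{\sqrt{NR_{\rm off}}}{K}.
$$

We have $(U\xi)_i\le\xi_i+Z$ and $\sum_ku_ka_k\le(Ua)_i=1$. Two applications of the Cauchy–Schwarz inequality give

$$
Z^2\le\Big(\sum_ku_ka_k\Big)\sum_k\frac{u_k\xi_k^2}{a_k}\le\frac1K\sum_ku_k\sigma_k\xi_k\le YB.
$$

Thus $Z\le(Y+B/2)/\sqrt2$, and

$$
(\xi_i+Z)^2\le\tfrac12\big(Y+B/2+\sqrt2\,\xi_i\big)^2\le Y^2+\big(B/2+\sqrt2\,\xi_i\big)^2.
$$

The negative term in (6) cancels $Y^2$, leaving

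$$
R_i(M)\le K^2\xi_i^2+\big(B/2+\sqrt2\,\xi_i\big)^2.
$$

For $K^2=\sqrt N/2$, we have $B/2=K\sqrt{R_{\rm off}}$. Averaging over $i$ and using $N^{-1}\sum_i\xi_i\le\sqrt{R_{\rm off}}$ yields

$$
R_{\rm on}\le\big(K^2+(K+\sqrt2)^2\big)R_{\rm off}=(\sqrt N+2N^{1/4}+2)R_{\rm off}.
$$

*Part (b).* The nonnegative vector $\phi:=U\xi$ satisfies

$$
(1+a_k)\phi_k=\xi_k+(P\phi)_k.\tag{7}
$$

Relabel the nodes so that $\phi_1\ge\dots\ge\phi_N$. Let $S_k:=\sum_{j\le k}\phi_j^2/s_j$, with $S_0=0$. By (3), $\sum_jP_{kj}^2s_j\le\xi_k^2$. Hence

$$
(P\phi)_k\le\phi_k+\sum_{j<k}P_{kj}\phi_j\le\phi_k+\xi_k\sqrt{S_{k-1}}.
$$

Substitution in (7) gives $\phi_k/\sigma_k\le(1+\sqrt{S_{k-1}})/K$. It follows that

$$
1+S_k\le(1+2/K^2)(1+S_{k-1}),\qquad\text{so}\qquad1+S_N\le e^{2N/K^2}.
$$

Applying the Cauchy–Schwarz inequality to the whole sum in (7) gives $\phi_i\le\xi_i(1+\sqrt{S_N})$. By (6),

$$
R_i(M)\le\big(K^2+2e^{2N/K^2}\big)r_i^*.
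$$

Taking $K^2=4N/\ln N$ completes the proof. ∎

### B.2 A Family of Hard Networks

Fix a nonnegative $n\times n$ matrix $Q$ with all row sums less than one. Fix also $b\in[0,\infty)^n$ and $v\in(0,\infty)^n$, and let $G:=(I-Q)^{-1}\ge I$.

There is one input, and the classes are $0,1,\dots,n,+,-$. Each of the $n+2$ classes $c\ne0$ has a *specialist* with label distribution $e_c$. Specialists have zero variance for any dataset size. They may be duplicated without affecting the argument, so any $N\ge2n+2$ is allowed.

Let $e_*:=(e_++e_-)/2$. For small $\tau>0$, *learner* $i\in\{1,\dots,n\}$ draws $\lceil1/(2\tau^2v_i)\rceil$ labels from

$$
p_i:=e_*+\sqrt\tau\sum_{j=1}^nG_{ij}(e_j-e_*)+\tau(Gb)_i(e_0-e_*).\tag{8}
$$

Its variance is $1-\|p_i\|^2$ divided by its dataset size, so $s_i=\tau^2(v_i+o(1))$.

In this subsection, $o(1)$ refers to $\tau\to0$. It may depend on $Q,b,v$ and on the constant $C$ below, but it is uniform over online designs.

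**Lemma 2.** *Specialists have $r_i^*=0$. Every learner satisfies*

$$
\tau^{-2}r_i^*\le(1+1/n)\,b_i^2+\sum_jQ_{ij}^2v_j+o(1).
$$

*Proof.* A specialist can use its own model. For a learner, the identity $G=I+QG$ turns (8) into

$$
p_i=\sum_jQ_{ij}p_j+\sqrt\tau\,e_i+\tau b_ie_0+\Big(1-\sum_jQ_{ij}-\sqrt\tau-\tau b_i\Big)e_*.
$$

This is a convex combination for small $\tau$. Use it as an ensemble, with specialists supplying $e_i$ and $e_*$. Replace $e_0$ by the uniform average of the other $n+2$ one-hot vectors. The squared bias is $\tau^2b_i^2(1+1/(n+2))$, and the variance is $\sum_jQ_{ij}^2s_j$. ∎

For $\varrho\in[0,1]^n$, let $\Gamma:=I-\operatorname{diag}\varrho$, and let $\zeta=\zeta(\varrho)$ be the unique solution of

$$
\zeta=\Gamma(b+Q\zeta).\tag{9}
$$

It is continuous in $\varrho$ and satisfies $0\le\zeta\le Gb$. It is the bias accumulated by a $Q$-walk with stopping probabilities $\varrho$. The next lemma shows that no choice of $W$ avoids this accumulation.

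**Lemma 3.** *Fix $C>0$. Suppose $M\in\mathcal M$ satisfies $R_i(M)<C\tau^2$ for all learners. Then there is $\varrho\in[0,1]^n$ such that, for all learners,*

$$
\tau^{-2}R_i(M)\ge\varrho_i^2v_i+\zeta_i(\varrho)^2-o(1).\tag{10}
$$

*Proof.* By continuity and compactness of $[0,1]^n$, it suffices to treat $M=M(W,\rho)$ with $\rho>0$. Expanding (2) as a series shows that $M_{ij}$ is the stopping probability of the walk described in Section 2.1.

*Step 1: Removing specialists and self-loops.* Start the walk at learner $i$. Let $\varrho_i$ be the probability that it stops at $i$ before visiting another learner. For $j\ne i$, let $V_{ij}$ be the probability that it visits another learner and that the first one is $j$. Set $V_{ii}=0$.

Then $V\ge0$, $V\mathbf 1\le\mathbf 1$, and $M_{ii}\ge\varrho_i$. By the Markov property, the mean predictions $H_i:=(Mp)_i$ satisfy

$$
H_i=\varrho_ip_i+\sum_{j=1}^nV_{ij}H_j+f_i,\tag{11}
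$$

where $f_i$ is a nonnegative combination of the vectors $e_c$ with $c\ne0$. Define $O:=(\Gamma-V)G$. Equivalently,

$$
V=\Gamma-O+OQ.\tag{12}
$$

*Step 2: The classes $1,\dots,n$ constrain $O$.* Let $T_{ij}:=[H_i]_j/\sqrt\tau$. Since $[p_i]_j=\sqrt\tau\,G_{ij}$, the risk hypothesis gives $|T_{ij}-G_{ij}|\le\sqrt{C\tau}$. Equation (11) gives $T\ge(I-\Gamma)G+VT$. Therefore

$$
O\ge(G-T)+V(T-G),
$$

and every entry of $O$ is at least $-2\sqrt{C\tau}$. Because $V_{ii}=0$, the diagonal of (12) reads $O_{ii}=\Gamma_{ii}+(OQ)_{ii}$. Together, these facts show that

$$
O_{ij}\ge\Gamma_{ij}-o(1)\qquad\text{for all }i,j.\tag{13}
$$

*Step 3: A maximum principle.* Let $g:=G\mathbf 1\ge\mathbf 1$. By (13), for small $\tau$,

$$
Vg=\Gamma g-O\mathbf 1\le\Gamma(g-\mathbf 1)+o(1)\mathbf 1\le g-\tfrac12\mathbf 1.
$$

Thus $V$ has spectral radius less than one. Moreover, $(I-V)^{-1}\ge0$ and $(I-V)^{-1}\mathbf 1\le2g$.

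*Step 4: The deficit in class $0$.* Let $z_i:=[p_i-H_i]_0/\tau$. Coordinate $0$ of (11) reads $Gb-z=(I-\Gamma)Gb+V(Gb-z)$, that is,

$$
z=Ob+Vz.
$$

By (9), the vector $b+Q\zeta-\zeta$ is nonnegative and at most $Gb$. Using (12), (13), and (9) in turn,

$$
\begin{aligned}
Ob+V\zeta&=\Gamma\zeta+O(b+Q\zeta-\zeta)\\
&\ge\Gamma(b+Q\zeta)-o(1)\mathbf 1=\zeta-o(1)\mathbf 1.
\end{aligned}
$$

Hence $(I-V)(z-\zeta)\ge-o(1)\mathbf 1$, and Step 3 gives $z\ge\zeta-o(1)\mathbf 1$. Finally, (3) implies $R_i(M)\ge M_{ii}^2s_i+\tau^2z_i^2$. Since $0\le\zeta\le Gb$, this proves (10). ∎

A matrix attaining $R_{\rm on}$ has total risk at most $\sum_is_i$. For small $\tau$, it therefore satisfies the hypothesis of Lemma 3 with $C=1+\sum_iv_i$.

### B.3 Proofs of the Lower Bounds

In each proof, we first fix $Q,b,v$ and then take $\tau$ sufficiently small.

#### B.3.1 Proof of Theorem 3(a) and (b)

Fix $\theta\in(0,1)$ and take $Q_{ij}=(1-\theta)/n$, $b_i=\theta$, and $v_i=1$. Give the specialists the same dataset size as the learners. By symmetry, $\kappa=1$. Lemma 2 gives

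$$
\limsup_{\tau\to0}R_{\rm off}/R_{\rm loc}\le(1+1/n)\theta^2+1/n.\tag{14}
$$

Given $\varrho$, let $t$ be its mean. Solving (9) gives $\zeta_i=(1-\varrho_i)\theta/(t+\theta-t\theta)$. By Jensen's inequality,

$$
\frac1n\sum_i(\varrho_i^2+\zeta_i^2)\ge t^2+\frac{(1-t)^2\theta^2}{(t+\theta)^2}.
$$

If $t\ge\sqrt{2\theta}$, the right side is at least $2\theta$. Otherwise, write $t^2=(t+\theta)^2-2t\theta-\theta^2$ and apply the AM–GM inequality. The right side is then at least

$$
2(1-t)\theta-2t\theta-\theta^2\ge2\theta(1-4\sqrt\theta).
$$

Lemma 3 now yields

$$
\liminf_{\tau\to0}R_{\rm on}/R_{\rm loc}\ge2\theta(1-4\sqrt\theta).\tag{15}
$$

For (a), choose $\theta<\sqrt\varepsilon$ so close to $\sqrt\varepsilon$ that the bound in (15) exceeds $(2-9\varepsilon^{1/4})\sqrt\varepsilon$. Then choose $n$ so large that the bound in (14) is below $\varepsilon$.

For (b), take $n=\lfloor(N-2)/2\rfloor$ and $\theta=n^{-1/2}$. The ratio of the bounds in (15) and (14) is $(1-O(n^{-1/4}))\sqrt n$. For large $N$, the ratio $R_{\rm on}/R_{\rm off}$ is well defined, since $R_{\rm on}>0$ and Theorem 2(a) imply $R_{\rm off}>0$. ∎

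#### B.3.2 Proof of Theorem 3(c)

Let $L=\lceil\log_2N\rceil$ and $m=\lfloor(N-2)/(2L)\rfloor$. Use $L$ levels of $m$ learners, with $v_i=64^{-l}$ on level $l$. Set $Q_{ij}=1/(2m)$ when $j$ is on the level immediately before that of $i$, and $Q_{ij}=0$ otherwise. Set $b_i=1/(8\sqrt m)$ on level 1 and $b_i=0$ elsewhere. By Lemma 2, $r_i^*\le17\tau^264^{-l}/m$ on level $l$.

Suppose some $M\in\mathcal M$ satisfies $R_i(M)\le(m/100)r_i^*$ for all $i$. Then $R_i(M)\le0.17\,\tau^264^{-l}$ on level $l$. Lemma 3 provides $\varrho$ with

$$
\varrho_i\le\tfrac12\qquad\text{and}\qquad\zeta_i\le\tfrac12\,8^{-l}\qquad\text{on level }l.
$$

By (9), $\zeta_i\ge1/(16\sqrt m)$ on level 1. The minimum of $\zeta$ decreases by at most a factor of four from one level to the next. Hence $\zeta_i\ge4^{-L}/(4\sqrt m)$ on level $L$.

Comparing the two bounds gives $N\le2^L\le2\sqrt m$, which is false for large $N$. Finally, $m/100>N/(300\ln N)$ for large $N$. ∎

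#### B.3.3 Proof of Theorem 4

Let $\delta=\varepsilon/3$ and $L=\lceil1/\delta\rceil$. Choose integers $\Lambda\ge L^2/\delta^4$ and $m\ge\Lambda^L/\delta$. Level $l\in\{1,\dots,L\}$ has $m_l:=m\Lambda^l$ learners, each with

$$
v_i=\Lambda^{-l},\qquad b_i=\sqrt{\delta\Lambda^{-l}}.
$$

Every level contributes $m$ to $\sum_iv_i$. For $i$ on level $l$ and $j$ on level $k$, set $Q_{ij}=1/(Lm_k)$ if $k<l$, and $Q_{ij}=0$ otherwise. The row sums are at most $1-1/L$.

*Offline risk.* We have $\sum_jQ_{ij}^2v_j\le1/m\le\delta v_i$ and $(1+1/n)b_i^2<2\delta v_i$. Lemma 2 therefore gives $R_{\rm off}<\varepsilon R_{\rm loc}$ for small $\tau$.

*Online risk.* Fix $\varrho$. Let $t_l$ be the mean of $1-\varrho_i$ on level $l$. Let $F_l$ be the mean of $\varrho_i^2+\zeta_i^2/v_i$ on that level. If $t_l\le\delta$, Jensen's inequality gives $F_l\ge1-2\delta$.

Suppose some level has $t_k>\delta$, and let $k$ be the first such level. Equation (9) gives $\zeta_j\ge(1-\varrho_j)b_j$ for all $j$. Applying it again to a learner $i$ on a level $l>k$ gives

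$$
\zeta_i\ge(1-\varrho_i)\frac{t_k\sqrt{\delta\Lambda^{-k}}}{L},
\qquad\text{so}\qquad
\frac{\zeta_i^2}{v_i}\ge(1-\varrho_i)^2\frac{\delta^3\Lambda}{L^2}\ge\frac{(1-\varrho_i)^2}{\delta}.
$$

The minimum of $u^2+(1-u)^2/\delta$ over $u$ is $1/(1+\delta)$. Hence $F_l\ge1-2\delta$ for every $l>k$ as well.

Thus all levels except at most one have $F_l\ge1-2\delta$. By Lemma 3,

$$
\liminf_{\tau\to0}R_{\rm on}/R_{\rm loc}\ge(1-1/L)(1-2\delta)>1-\varepsilon.\qquad∎
$$

### B.4 Proof of Theorem 5

Let $c_i:=\min_PC_i(P)>0$ and $\mathcal B_i:=\{j:A_{ij}\le c_i\}$. Suppose a minimizing row has sampling term $\omega_i>0$, so that its discrepancy term is $c_i-\omega_i$. By Markov's inequality, it puts mass at least $\omega_i/c_i$ on $\mathcal B_i$. Restricting the row to $\mathcal B_i$ and normalizing gives a probability vector $\pi^i$ with

$$
\Big(\sum_j(\pi^i_j)^2s_j\Big)^{1/2}\le c_i.
$$

By the triangle inequality, a node $k$ that uses the row $\pi^i$ has criterion at most $A_{ki}+2c_i$.

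Scan the nodes in nondecreasing order of $c_i$. Declare $i$ a *center* unless an earlier center lies within distance $\frac{11}4c_i$ of it. The balls of distinct centers are then disjoint. Each node $k$ has a center $f(k)$ with $c_{f(k)}\le c_k$ and $A_{k,f(k)}\le\frac{11}4c_k$.

Suppose $k\in\mathcal B_i$ for a center $i$, and $c_k<c_i$. Then $f(k)$ precedes $i$, so

$$
\tfrac{11}4c_i<A_{i,f(k)}\le c_i+\tfrac{11}4c_k.
$$

Consequently, $c_i\le\frac{11}7c_k$ for every $k\in\mathcal B_i$.

Let row $k$ of $W$ be $\pi^i$ if $k$ lies in the ball of a center $i$, and $\pi^{f(k)}$ otherwise. In the first case, $C_k(W)\le3c_i\le\frac{33}7c_k$. In the second, $C_k(W)\le\frac{19}4c_k$.

For each center $i$, all nodes in the support of $\pi^i$ use the row $\pi^i$. Hence $W^2=W$, and a common factor $\rho$ gives $M=\rho I+(1-\rho)W$. By convexity,

$$
C_k(M)\le\rho\sqrt{s_k}+\tfrac{19}4c_k\le5c_k
$$

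for all $k$ once $\rho$ is small enough. ∎

### B.5 Proof of Proposition 1

*Part (a).* At input $x$, the equilibrium has the form (2) with odds $a_i\nu_i(x)/\nu(x)\in[a_i/\chi,\chi a_i]$. Let $s_k(x)$ be the variance of $y_k(x)$, and let $\xi_k(x)$ be the root mean squared error of $(Py)_k(x)$. Thus $\xi_k^2=\sum_x\nu_k(x)\xi_k(x)^2$.

Put $\bar U:=(I+D_a/\chi-P)^{-1}$, so that $\bar Ua=\chi\mathbf 1$. By Lemma 1 and monotonicity of $U$, the mean squared error of node $i$ at $x$ is at most

$$
\chi^2a_i^2s_i(x)+(\bar U\xi(x))_i^2.
$$

Suppose $\xi\le\beta a$. Using $\nu_i\le\chi\nu$, Minkowski's inequality in $L^2(\nu)$, and $\nu\le\chi\nu_k$, we obtain

$$
\sum_x\nu_i(x)(\bar U\xi(x))_i^2\le\chi^2(\bar U\xi)_i^2\le\chi^4\beta^2.
$$

The risk of node $i$ is therefore at most $\chi^4\beta^2+\chi^2a_i^2s_i$. Conclude as in Appendix B.1.1.

*Part (b).* Let $x$ be the original input. Add $J$ inputs, each as frequent as $x$, at which all nodes always observe the label $+$. This multiplies every risk in (3) by $1/(J+1)$.

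The iterates satisfy $h^t-h=F^t(h^0-h)$ for a nonnegative matrix $F$. Put $\mu_i:=(F^t\mathbf 1)_i$. At each new input, the squared error of $h_i^t$ is $\mu_i^2(1-1/|\mathcal Y|)\ge\mu_i^2/2$. At $x$, we have $\|h_i^t(x)-h_i(x)\|_2\le\sqrt2\,\mu_i$. The triangle and Cauchy–Schwarz inequalities give

$$
\|h_i(x)-p_i(x)\|_2^2\le\Big(1+\frac4J\Big)\Big(\|h_i^t(x)-p_i(x)\|_2^2+\frac{J\mu_i^2}2\Big).
$$

Every iterate thus has risk at least $R_i(M)/(1+4/J)$. The bounds in Appendix B.3 have positive slack, so a large $J$ suffices.

*Part (c).* Replace the original input by $J$ independent, equally frequent copies. This leaves all risks in (3) unchanged. For every row-stochastic $M$, the realized error is

$$
\|(My)_i-p_i\|^2=\sum_{j,k}M_{ij}M_{ik}\langle y_j-p_i,\,y_k-p_i\rangle.
$$

Each inner product is an average of $J$ bounded i.i.d. variables. Hence, as $J\to\infty$,

$$
\mathbb E\sup_{M,i}\Big|\|(My)_i-p_i\|^2-R_i(M)\Big|\to0.
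$$

The lower bounds hold with positive slack uniformly over the compact set $\mathcal M$. With probability tending to one, they therefore hold for the realized errors of all $M\in\mathcal M$ simultaneously. This includes any $M$ selected from the labels. ∎
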